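\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Dc}{\mathcal{D}}

\begin{document}
\title{Distributed Index Coding With Small Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the benefit of index coding survives when no server holds more than $k$ of the $n$ messages and the total link capacity may be divided freely among such servers. We show that, for every side information graph and every rate tuple, these servers can realize at least the fraction $(1-1/k)/(1-1/n)$ of the savings that optimal centralized coding, linear or not, makes over uncoded transmission. This fraction is best possible for all $n\ge2$ and $1\le k\le n$. In particular, two-message servers always realize at least half of the savings, even if none of them sees a cycle. The proof puts an arbitrary index code into systematic form and lets each server encode proxies of the messages that it lacks. Proxies also give an inner bound for prescribed link capacities. When all $2^n-1$ servers have unit capacity, it places the symmetric capacity between $(2^n-1)/(\beta+1)$ and $(2^n-1)/\beta$, where $\beta$ is the centralized broadcast rate. All our codes have zero error, and the outer bounds allow vanishing error.
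\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{BK}, a server that holds $n$ messages uses the side information of the receivers to broadcast fewer bits than the messages contain. Ong, Ho, and Lim \cite{OHL} spread the messages over several servers. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the general distributed problem, which has one server, with its own link capacity, for every nonempty set of messages. Their bounds were strengthened in \cite{LOJ,LSAK}, and the sum-capacity is now known for all four-message problems with equal link capacities \cite{LSAK}.

Our starting point is an example in \cite{SAK}. For the directed 3-cycle with unit link capacities, the sum rate is $7.5$ if the servers code separately and $9$ if they code jointly. The difference comes from the two-message servers. None of them sees a cycle, so none can save anything alone, yet $x_1\oplus x_2$ and $x_2\oplus x_3$ together form an optimal centralized code. How general is this? \emph{What fraction of the centralized savings can always be realized by servers with at most $k$ messages each, if we may choose their link capacities?}

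Existing methods give partial answers. Any directed cycle can be coded by two-message servers. At equal rates, fractional cycle packing therefore guarantees the fraction $\Omega(1/(\log n\log\log n))$, by the work of Chaudhry, Asad, Sprintson, and Langberg \cite{CASL} and a theorem of Seymour \cite{Sey}. For undirected graphs, a maximum matching guarantees $1/2$. The sparsification method of Namboodiri, Peter, Malak, and Elia \cite{NPME} turns a scalar linear code of length $\ell$ into one of length $\ell\lceil n/(\ell+k-1)\rceil$ for $k$-message servers. Porter and Wootters \cite{PW} simulate linear codes at twice the length in the embedded setting, where the senders are the receivers themselves. To our knowledge, no constant fraction was known for general graphs for any fixed $k$.

In this paper, we answer the question exactly. Let $\sigma$ denote the centralized savings and $\sigma_k$ the savings of $k$-message servers with the best choice of link capacities. For every graph on $n\ge2$ vertices, every rate tuple, and $1\le k\le n$, we prove that
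\begin{equation}\label{eq:headline}
\sigma_k\ \ge\ \frac{1-1/k}{1-1/n}\,\sigma ,
\end{equation}
with equality for the complete graph at equal rates (Theorem~\ref{thm:main} and Corollary~\ref{cor:worst}). For instance, if $\ell=k=\sqrt n$ above, then \eqref{eq:headline} gives a broadcast rate below $2\sqrt n$, where the scalar construction gives about $n/2$. The centralized code is arbitrary, which matters because nonlinear index codes can be polynomially shorter than linear ones \cite{BKL}. On the way to \eqref{eq:headline}, we obtain an inner bound for prescribed link capacities (Theorem~\ref{thm:proxy}).

Several ingredients are borrowed. We use the duality between index codes and storage codes \cite{Maz,SD}, and the idea of broadcasting the offset between the messages and a locally consistent word \cite{ERL}. Our pattern of XORs is that of coded caching \cite{MN,JCM}, and similar parities appear in determinant regenerating codes \cite{EM}. Here the XORs serve a different purpose: they allow a server to run a nonlinear encoder on behalf of messages that it neither holds nor hears.

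We write $[n]=\{1,\dots,n\}$ and let $N$ be the family of its nonempty subsets. The sum of the entries of a nonnegative tuple $\Rv$ is $|\Rv|$, and $\Rv_K$ is $\Rv$ with the entries outside $K$ set to zero. Also $z^+=\max\{z,0\}$, and logarithms are binary.

\section{System Model and Problem Setup}\label{sec:model}

We use the model of \cite{SAK}. Receiver $j\in[n]$ wants the message $x_j\in\{0,1\}^{t_j}$ and knows $x(A_j)$, where $A_j\subseteq[n]\setminus\{j\}$. The side information graph $G$ has an edge $i\to j$ when $i\in A_j$. A \emph{feedback vertex set} is a set of vertices that meets every directed cycle, including those of length two. We denote its minimum size by $\tau$. Thus $n-\tau$ is the size of a maximum acyclic induced subgraph (MAIS), and $\tau\le n-1$.

Server $J\in N$ broadcasts $y_J\in\{0,1\}^{u_J}$, a function of $x(J)$, to all receivers. The servers do not hear each other. Given link capacities $\Cv=(C_J,J\in N)$, a rate tuple $\Rv$ is achievable if there are codes with $t_j=\lceil rR_j\rceil$ and $u_J\le rC_J$ whose error probability, for independent uniform messages, vanishes as $r\to\infty$. The capacity region $\Cr(\Cv)$ is the closure of the set of achievable tuples. By repetition, a single zero-error code with $t_j\ge rR_j$ and $u_J\le rC_J$ for some $r>0$ shows that $\Rv\in\Cr(\Cv)$.

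A \emph{centralized} code uses only the server $[n]$. Let $\beta(\Rv)$ be the infimum of $u_{[n]}/r$ over all $r>0$ and all zero-error centralized codes with $t_j\ge rR_j$. Repeating, concatenating, and shortening codes shows that $\beta$ is homogeneous, subadditive, and monotone. Since $\beta(\Rv)\le|\Rv|$, it is also continuous. Moreover, there are zero-error codes with $t_j=\lceil rR_j\rceil$ and length $r\beta(\Rv)+o(r)$. By the MAIS bound \cite{BBJK}, $\beta(\Rv)=|\Rv|$ whenever the support of $\Rv$ induces an acyclic subgraph.

The least total link capacity needed by servers with at most $k$ messages is
\[
\beta_k(\Rv)=\inf\{|\Cv|:\Rv\in\Cr(\Cv),\ C_J=0\text{ if }|J|>k\}.
\]
Uncoded transmission needs $|\Rv|$, so the \emph{savings} are
\[
\sigma(\Rv)=|\Rv|-\beta(\Rv),\qquad \sigma_k(\Rv)=|\Rv|-\beta_k(\Rv).
\]
Both are nonnegative. From now on, we omit the argument only when $\Rv=(1,\dots,1)$.

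Finally, a \emph{storage code} for $G$ is a nonempty set $\Wc\subseteq\prod_j\{0,1\}^{t_j}$ such that, for every $j$, two words of $\Wc$ that agree on $A_j$ also agree at $j$. The message tuples that share a codeword of a zero-error centralized code form a storage code.

\section{Outer Bounds}\label{sec:outer}

The following bound will show that our main inner bound cannot be improved. It extends the customized inequality of \cite[App.~B]{SAK} and is proved in Appendix~\ref{app:outer}.

\begin{theorem}\label{thm:outer}
Let $K\subseteq[n]$ satisfy $A_j\cap K=\emptyset$ for all $j\notin K$. If $\Rv\in\Cr(\Cv)$, then for every $\gamma>0$,
\begin{equation}\label{eq:outer}
\beta(\Rv_{K^c})+\frac{|\Rv_K|}{\gamma}\le|\Cv|+\frac1\gamma\sum_{J\in N}C_J\,(|J\cap K|-\gamma)^+ .
\end{equation}
\end{theorem}

The case $K=\emptyset$ reads $\beta(\Rv)\le|\Cv|$. It contains the known fact that vanishing error does not help a centralized server \cite{LE}. Taking $\gamma=k$ gives a bound for small servers.

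\begin{corollary}\label{cor:outer}
For every $K$ as in Theorem~\ref{thm:outer},
\[
\beta_k(\Rv)\ge\beta(\Rv_{K^c})+|\Rv_K|/k .
\]
In particular, $\beta_k(\Rv)\ge\max\{\beta(\Rv),|\Rv|/k\}$.
\end{corollary}

\begin{example}\label{ex:clique}
Let $G$ consist of a bidirectional clique $K$ on $s\ge2$ vertices and $n-s$ isolated vertices. Then $\tau=s-1$ and $\beta=n-s+1$, so $\sigma=s-1$. Corollary~\ref{cor:outer} gives $\beta_k\ge n-s+s/k$, that is,
\begin{equation}\label{eq:clique}
\sigma_k\le\frac{1-1/k}{1-1/s}\,\sigma .
\end{equation}
For $n=3$, $s=2$, and unit link capacities, \eqref{eq:outer} with $\gamma=1$ is the inequality $R_1+R_2+R_3\le9$ of \cite{SAK}.
\end{example}

\section{Inner Bounds}\label{sec:inner}

We consider three ways of building a distributed code from centralized ones. The first treats the servers separately and may lose all of the savings. The second introduces proxies and pays an additive overhead. The third uses proxies only for the information bits of a systematic code, and it matches \eqref{eq:clique}.

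\subsection{Coding Separately at Each Server}\label{sec:separate}

As in \cite[Sec.~IV-A]{SAK}, we may split $\Rv=\sum_J\Rv^J$, with $\Rv^J$ supported on $J$, and let server $J$ send its share with a centralized code. This needs $C_J\ge\beta(\Rv^J)$. If $G$ has no directed cycle of length at most $k$, then servers with at most $k$ messages save nothing in this way. The scheme can be poor on undirected graphs too.

\begin{example}\label{ex:odd}
Fix $k\ge3$. Golovnev and Haviv \cite{GH} construct, for some $\delta>0$ and arbitrarily large $n$, undirected graphs with no odd cycle of length at most $k$ and with binary minrank at most $n^{1-\delta}$. Hence $\beta\le n^{1-\delta}$. Any $k$ vertices induce a bipartite graph, so the MAIS bound gives $\beta(\Rv^J)\ge|\Rv^J|/2$ for $|J|\le k$. At unit rates, separate coding thus needs total capacity at least $n/2$, and so does cycle packing. We will see that $n/k+o(n)$ suffices.
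\end{example}

\subsection{Proxy Coding}\label{sec:proxy}

Suppose that server $Z$ lacks a piece $v$ of message $j$, and that another server broadcasts $v\oplus\tilde v$, where $\tilde v$ is a function of $x(Z)$. We call $\tilde v$ a \emph{proxy} of $v$. Server $Z$ learns nothing from this broadcast. However, every receiver now knows $v$ if and only if it knows $\tilde v$. Server $Z$ can therefore feed $\tilde v$ to any centralized encoder in place of $v$. One XOR can create proxies for many servers at once, which leads to the following bound. Its proof is in Appendix~\ref{app:proxy}.

\begin{theorem}\label{thm:proxy}
Let $|\Cv|>0$ and put $C_\emptyset=0$. For each $j$, let $\lambda_j\ge0$ be such that
\begin{equation}\label{eq:lambda}
\sum_{D\in\Dc}C_D\le\lambda_j\sum_{D\in\Dc}C_{D\cup\{j\}}
\end{equation}
for every family $\Dc$ of subsets of $[n]\setminus\{j\}$ that is closed under taking subsets. Then, for every $G$, the region $\Cr(\Cv)$ contains all $\Rv$ with
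\[
\beta(\Rv)+\max_j\lambda_jR_j\le|\Cv| .
\]
\end{theorem}

For unit link capacities and nonempty $\Dc$, the two sums in \eqref{eq:lambda} are $|\Dc|-1$ and $|\Dc|$, so we may take $\lambda_j=1-2^{1-n}$. Together with Theorem~\ref{thm:outer}, this gives the following.

\begin{corollary}\label{cor:equal}
If $C_J=1$ for all $J\in N$, then for every $G$ the largest $R$ with $(R,\dots,R)\in\Cr(\Cv)$ satisfies
\[
\frac{2^n-1}{\beta+1-2^{1-n}}\le R\le\frac{2^n-1}{\beta}.
\]
\end{corollary}

For the complete graph the lower bound equals $2^{n-1}$. It is then tight, because each message is held by only $2^{n-1}$ servers.

Now give equal capacities to the servers with exactly $k$ messages, and zero to the others. Each $k$-set in $\Dc$ contains $k$ sets of size $k-1$ in $\Dc$, and each of the latter lies in at most $n-k$ of the former. Hence \eqref{eq:lambda} holds with $\lambda_j=n/k-1$, and
\[
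\beta_k\le\beta+n/k-1 .
\]
This guarantees nothing when $\sigma\le n/k-1$, and equal capacities can indeed be a bad choice. In Example~\ref{ex:clique} with $k=2$, \eqref{eq:outer} with $\gamma=1$ shows that they save at most $s(s-1)/(n-1)$, which is only the fraction $s/(n-1)$ of $\sigma$. The next scheme adapts the capacities to the code.

\subsection{Systematic Proxy Coding}\label{sec:systematic}

We want the cost of the proxies to scale with the savings and not with $|\Rv|$. The first step is to show that every storage code, after relabeling its alphabets, contains a systematic code of almost the same rate. The proof is in Appendix~\ref{app:systematic}.

\begin{lemma}\label{lem:systematic}
Let $\Wc$ be a storage code for $G$ with $t=\sum_jt_j\ge1$, and let $F$ be a feedback vertex set. There are integers $0\le h_j\le t_j$, with $h_j=0$ for $j\notin F$ and
\[
\sum_jh_j\ge\log|\Wc|-2n\log(2t+2),
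\]
and maps $g_j:\prod_i\{0,1\}^{h_i}\to\{0,1\}^{t_j-h_j}$, such that the words $w(a)$ given by
\[
w_j(a)=(a_j,g_j(a)),\qquad a\in\textstyle\prod_i\{0,1\}^{h_i},
\]
form a storage code for $G$.
\end{lemma}

Split $x_j=(a_j,b_j)$, where the \emph{information part} $a_j$ has $h_j$ bits. Broadcasting
\begin{equation}\label{eq:syscode}
b_j\oplus g_j(a),\qquad j\in[n],
\end{equation}
is a zero-error index code of length $t-\sum_jh_j$. Indeed, it reveals every offset $x_i\oplus w_i(a)$. Receiver $j$ finds $w_i(a)$ for $i\in A_j$, deduces $w_j(a)$ from the storage code, and removes the offset to get $x_j$.

To evaluate $g_j$, a server needs proxies of the information parts only. Their total length is the number of bits that the code saves. This is the source of our main result.

\begin{theorem}\label{thm:main}
Let $G$ have $\tau\ge1$, and let $1\le k\le\tau+1$. For every rate tuple $\Rv$,
\begin{equation}\label{eq:main}
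\sigma_k(\Rv)\ge\theta\,\sigma(\Rv),\quad\text{where }\ \theta=\frac{1-1/k}{1-1/(\tau+1)} .
\end{equation}
These savings are approached by zero-error codes. In particular, $\beta_k(\Rv)=\beta(\Rv)$ for all $k\ge\tau+1$.
\end{theorem}

\begin{IEEEproof}
We may assume $\sigma(\Rv)>0$. Take a zero-error centralized code with $t_j=\lceil rR_j\rceil$ and length $u=r\beta(\Rv)+o(r)$, and put $t=\sum_jt_j$. Some codeword is shared by at least $2^{t-u}$ message tuples. Apply Lemma~\ref{lem:systematic} to this storage code, with $|F|=\tau$. Then
\begin{equation}\label{eq:h}
h=\sum_jh_j\ge r\sigma(\Rv)-o(r).
\end{equation}
We will construct, for some integer $m\ge1$, a zero-error code with message lengths $mt_j$ in which servers with at most $k$ messages send at most $m(t-\theta h)$ bits in total. Setting $C_J=u_J/(mr)$ then gives $\beta_k(\Rv)\le(t-\theta h)/r$, and \eqref{eq:main} follows from \eqref{eq:h} as $r\to\infty$.

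Let $I=\{j:h_j>0\}\subseteq F$. If $|I|<k$, take $m=1$ and let server $I\cup\{j\}$ send the $j$th string in \eqref{eq:syscode}. This suffices because $\theta\le1$. So assume $|I|\ge k$.

\emph{Splitting.} For $Z\subseteq I$ put $p_Z=\prod_{i\in Z}h_i$, with $p_\emptyset=1$, and let
\[
e_\ell=\sum_{Z\subseteq I,\,|Z|=\ell}p_Z .
\]
Take $m=e_{k-1}$. Message $j$ consists of $m$ blocks of $t_j$ bits, of which we assign $p_Z$ to each $(k-1)$-subset $Z$ of $I$. Call these blocks $x_j^Z$. Let $a_j^Z$ be the concatenation of their information parts, which has $p_Zh_j$ bits, and let $b_j^Z$ be the rest. Below, $w$ and $g_j$ are applied block by block.

\emph{First transmissions.} Let $L$ be a $k$-subset of $I$. The strings $a_j^{L\setminus\{j\}}$, $j\in L$, all have the same length $p_L$. Server $L$ sends
\begin{equation}\label{eq:first}
q_L=\bigoplus_{j\in L}a_j^{L\setminus\{j\}} .
\end{equation}

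\emph{Proxies.} Let $Z$ be a $(k-1)$-subset of $I$. For $j\in I\setminus Z$, put
\begin{equation}\label{eq:proxy}
\tilde a_j^Z=a_j^Z\oplus q_{Z\cup\{j\}}=\bigoplus_{i\in Z}a_i^{(Z\cup\{j\})\setminus\{i\}} .
\end{equation}
For all other $j$, put $\tilde a_j^Z=a_j^Z$. This string is a piece of $x(Z)$ if $j\in Z$ and is empty if $j\notin I$. By the last expression in \eqref{eq:proxy}, the whole tuple $\tilde a^Z=(\tilde a_j^Z,j\in[n])$ is a function of $x(Z)$.

\emph{Second transmissions.} For each such $Z$ and each $j\in[n]$, server $Z\cup\{j\}$ sends
\begin{equation}\label{eq:second}
b_j^Z\oplus g_j(\tilde a^Z).
\end{equation}
This server has at most $k$ messages, and it can compute \eqref{eq:second} from them.

\emph{Decoding.} Every receiver knows all the offsets $x_i^Z\oplus w_i(\tilde a^Z)$. Their information parts are zero or $q_{Z\cup\{i\}}$, and their other parts are the strings \eqref{eq:second}. Receiver $j$ thus finds $w_i(\tilde a^Z)$ for all $i\in A_j$. In each block $w(\tilde a^Z)$ is a word of a storage code, so the receiver obtains $w_j(\tilde a^Z)$ and hence $x_j^Z$.

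\emph{Length.} The strings \eqref{eq:first} have $e_k$ bits in total, and the strings \eqref{eq:second} have $e_{k-1}(t-h)$. The $e_\ell$ are the elementary symmetric polynomials in the $\tau$ numbers $h_j$, $j\in F$, and they are positive for $\ell\le k$. Newton's inequalities \cite{HLP} state that $S_\ell=e_\ell/\binom{\tau}{\ell}$ satisfies $S_{\ell-1}S_{\ell+1}\le S_\ell^2$ for $0<\ell<\tau$. Hence $S_k/S_{k-1}\le S_1=h/\tau$, that is,
\[
\frac{e_k}{e_{k-1}}\le\frac{\tau-k+1}{k\tau}\,h=(1-\theta)h .
\]
The total length is therefore at most $m(t-\theta h)$, as required.

For the last assertion, note that $\theta=1$ at $k=\tau+1$, that $\beta_k(\Rv)$ is nonincreasing in $k$, and that $\beta_k(\Rv)\ge\beta(\Rv)$ by Corollary~\ref{cor:outer}.
\end{IEEEproof}

\begin{example}
Let $k=2$, and suppose that the systematic code has one-bit messages and $I=\{1,2\}$. It broadcasts $x_j\oplus g_j(x_1,x_2)$ for $j\ge3$ and saves two bits. In the distributed code, each message has two bits $x_j^1$ and $x_j^2$, and the transmissions are
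\begin{align*}
\text{server }\{1,2\}:&\quad x_1^2\oplus x_2^1,\\
\text{server }\{1,j\}:&\quad x_j^1\oplus g_j(x_1^1,x_1^2),\quad j\ge3,\\
\text{server }\{2,j\}:&\quad x_j^2\oplus g_j(x_2^1,x_2^2),\quad j\ge3.
\end{align*}
The first transmission makes $x_1^2$ and $x_2^1$ proxies of each other. Three bits are saved over two blocks, which is $3/4$ of the centralized savings.
\end{example}

Example~\ref{ex:clique} with $s=\tau+1$ shows that equality occurs in \eqref{eq:main} for every $\tau\ge1$, every $n>\tau$, and every $k\le\tau+1$. Since $\tau\le n-1$, with equality for the complete graph, we obtain the answer to our question.

\begin{corollary}\label{cor:worst}
Let $n\ge2$ and $1\le k\le n$. Over all $n$-vertex graphs and all $\Rv$ with $\sigma(\Rv)>0$,
\[
\min\frac{\sigma_k(\Rv)}{\sigma(\Rv)}=\frac{1-1/k}{1-1/n}.
\]
\end{corollary}

Combining Theorem~\ref{thm:main} with Corollary~\ref{cor:outer} also locates $\beta_k$ for each individual problem. (If $\tau=0$, then $\beta_k(\Rv)=\beta(\Rv)=|\Rv|$.)

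\begin{corollary}\label{cor:sandwich}
For every $G$, $\Rv$, and $k\ge1$,
\[
\max\Big\{\beta(\Rv),\frac{|\Rv|}{k}\Big\}\le\beta_k(\Rv)\le\Big(1-\frac1k\Big)\beta(\Rv)+\frac{|\Rv|}{k}.
\]
\end{corollary}

The two sides differ by a factor of at most $2-1/k$. At unit rates, the critical server size is $n/\beta$. Servers with $k\ge n/(\epsilon\beta)$ messages come within a factor $1+\epsilon$ of the centralized rate $\beta$, while servers with $k\le\epsilon n/\beta$ messages come within the same factor of the lower bound $n/k$. In Example~\ref{ex:odd}, this gives $\beta_k=n/k+o(n)$.

\section{Conclusion}\label{sec:conclusion}

When link capacities can be chosen freely, servers with $k$ messages keep at least the fraction $1-1/k$ of the savings of any index code, and no $n$-vertex graph is worse than the complete graph. Thus the servers need not hold the cycles or cliques that make coding useful.

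Two questions remain. Our code may use about $n\binom{\tau}{k-1}$ servers and raises the block length to the $k$th power, and we do not know how far either can be reduced. Also, Corollary~\ref{cor:worst} says that $\sigma_k/(1-1/k)$, for $2\le k\le n$, is smallest at $k=n$. We do not know whether it is nonincreasing in $k$ for every graph.

\appendices

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

By continuity, we may assume that $\Rv$ is achievable. Take codes with error probability $\epsilon\to0$ as $r\to\infty$. Let $X_j$ be the random messages, $Y=(Y_J,J\in N)$ the server outputs, and $T=K^c$. Then
\begin{equation}\label{eq:split}
r|\Cv|\ge H(Y)=I(X(T);Y)+H(Y\,|\,X(T)).
\end{equation}

We first show that
\begin{equation}\label{eq:partT}
I(X(T);Y)\ge r\beta(\Rv_T)-o(r).
\end{equation}
Let $t=\sum_{j\in T}t_j$, which is $O(r)$. We may assume $t\ge1$. The receivers in $T$ have all their side information in $T$. So, for each $y$, we can define $\Wc_y$ as the set of tuples $x(T)$ for which all these receivers decode correctly from $y$. If $\Wc_y$ is nonempty, it is a storage code for $G$ in which the coordinates in $K$ have length zero. Let $\alpha=\max_y|\Wc_y|$. Lemma~\ref{lem:systematic}, whose proof does not use the present theorem, and the code \eqref{eq:syscode} give
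\[
r\beta(\Rv_T)\le t-\log\alpha+2n\log(2t+2).
\]
Since $X(T)\in\Wc_Y$ with probability at least $1-\epsilon$,
\[
H(X(T)\,|\,Y)\le1+\epsilon t+\log\alpha .
\]
These two inequalities and $H(X(T))=t$ imply \eqref{eq:partT}.

Next, order the servers arbitrarily and put
\[
\eta_J=H(Y_J\,|\,Y_{<J},X(T)),
\]
where $Y_{<J}$ collects the outputs of the servers before $J$. Then $0\le\eta_J\le rC_J$ and $\sum_J\eta_J=H(Y\,|\,X(T))$. For $j\in K$, Fano's inequality and the chain rule give
\[
rR_j-o(r)\le H\big(Y\,|\,X([n]\setminus\{j\})\big)\le\sum_{J\ni j}\eta_J .
\]
In the second step, the terms with $j\notin J$ vanish, and the others are at most $\eta_J$ because $T\subseteq[n]\setminus\{j\}$. Summing over $j\in K$, we get
\begin{align*}
r|\Rv_K|-o(r)&\le\sum_J|J\cap K|\,\eta_J\\
&\le\gamma H(Y\,|\,X(T))\\
&\quad+r\sum_JC_J(|J\cap K|-\gamma)^+ .
\end{align*}
Substituting this and \eqref{eq:partT} into \eqref{eq:split}, dividing by $r$, and letting $r\to\infty$ proves \eqref{eq:outer}.

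\section{Proof of Theorem~\ref{thm:proxy}}\label{app:proxy}

Let $\mu_J=C_J/|\Cv|$ and $\rho=\max_j\lambda_jR_j$. Server $Z$ will be responsible for the fraction $\mu_Z$ of every message. Call a pair $(Z,L)$ of servers \emph{$j$-admissible} if $j\notin Z$, $j\in L$, and $L\setminus\{j\}\subseteq Z$. For each $j$, there are numbers $f_j(Z,L)\ge0$ on the $j$-admissible pairs such that
\begin{align*}
\textstyle\sum_Lf_j(Z,L)&=\mu_ZR_j&&\text{for all }Z\not\ni j,\\
\textstyle\sum_Zf_j(Z,L)&\le\mu_L\rho&&\text{for all }L\ni j.
\end{align*}
By the max-flow min-cut theorem, it is enough to check Hall's condition. Take any family of servers $Z\not\ni j$, and let $\Dc$ consist of all subsets of its members. The servers paired with this family are exactly the sets $D\cup\{j\}$ with $D\in\Dc$. By \eqref{eq:lambda}, the total demand of the family is at most
\[
R_j\sum_{D\in\Dc}\mu_D\le\rho\sum_{D\in\Dc}\mu_{D\cup\{j\}},
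\]
which is the required condition.

Message $j$ consists of pieces $x_j^Z$, $Z\in N$. If $j\in Z$, the piece has $\lfloor r\mu_ZR_j\rfloor$ bits. Otherwise, it consists of segments $x_j^{Z,L}$ of $\lfloor rf_j(Z,L)\rfloor$ bits, one for each $j$-admissible pair $(Z,L)$. The message thus has $rR_j-O(1)$ bits.

For $j\in L$, let $v_j^L$ be the concatenation of the segments $x_j^{Z,L}$ over all $Z$, padded with zeros to $\lfloor r\mu_L\rho\rfloor$ bits. Server $L$ sends $\bigoplus_{j\in L}v_j^L$. The proxy of $x_j^{Z,L}$ is the substring of $\bigoplus_{i\in L\setminus\{j\}}v_i^L$ in the positions that $x_j^{Z,L}$ occupies in $v_j^L$. Server $Z$ can compute it, because $L\setminus\{j\}\subseteq Z$, and its XOR with $x_j^{Z,L}$ has been broadcast.

Let $\tilde x_j^Z$ be the concatenation of these proxies if $j\notin Z$, and let $\tilde x_j^Z=x_j^Z$ if $j\in Z$. Server $Z$ encodes $(\tilde x_j^Z,j\in[n])$ with a zero-error centralized code of length at most $r\mu_Z\beta(\Rv)+o(r)$. All offsets $x_i^Z\oplus\tilde x_i^Z$ are known to the receivers. Receiver $j$ therefore knows $\tilde x_i^Z$ for $i\in A_j$, decodes $\tilde x_j^Z$, and recovers $x_j^Z$.

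A server with $C_J=0$ sends nothing. Any other server $J$ sends at most
\[
r\mu_J(\beta(\Rv)+\rho)+o(r)\le rC_J+o(r)
\]
bits. Letting $r\to\infty$ shows that $\Rv\in\Cr(\Cv)$.

\section{Proof of Lemma~\ref{lem:systematic}}\label{app:systematic}

Number the vertices so that $F$ comes first and the other vertices follow in a topological order. Then $A_j\subseteq[j-1]$ for every $j\notin F$.

We first pass to a subset with regular branching, by a standard pigeonhole argument (compare \cite{ANSTV}). We claim that any nonempty $\Wc\subseteq\prod_{j=1}^n\{0,1\}^{t_j}$, with all $t_j\le t$, admits a nonempty subset $\Wc'$ and integers $d_j\ge0$ with the following two properties.
\begin{enumerate}
\item For every prefix $(w_1,\dots,w_{j-1})$ of a word of $\Wc'$, at least $2^{d_j}$ values $w_j$ extend it to a prefix of a word of $\Wc'$.
\item $\sum_jd_j\ge\log|\Wc|-n\log(2t+2)$.
\end{enumerate}
We use induction on $n$, the case $n=0$ being trivial. Classify the prefixes of length $n-1$ by the integer part of the logarithm of their number of extensions in $\Wc$. There are at most $t+1$ classes, so some class, with label $d_n$, accounts for at least $|\Wc|/(t+1)$ words. Each of its prefixes has fewer than $2^{d_n+1}$ extensions. The class therefore contains at least $2^{-d_n}|\Wc|/(2t+2)$ prefixes. Apply the induction hypothesis to this set of prefixes, and let $\Wc'$ consist of all extensions in $\Wc$ of the prefixes that it retains. This proves the claim.

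Clearly $d_j\le t_j$. In a storage code, $w_j$ is determined by the preceding coordinates when $j\notin F$, so $d_j=0$ for these $j$. Put
\[
h_j=(d_j-\lceil\log t\rceil)^+ .
\]
Then $h_j=0$ outside $F$, and the second property gives the stated bound on $\sum_jh_j$.

Next, for each $j$, we choose a permutation $\psi_j$ of $\{0,1\}^{t_j}$ with the following property. For every prefix of length $j-1$ in $\Wc'$ and every $a_j\in\{0,1\}^{h_j}$, some extension $w_j$ in $\Wc'$ is such that $\psi_j(w_j)$ begins with $a_j$. If $h_j=0$, any permutation will do. Otherwise, choose $\psi_j$ uniformly at random. The images of the extensions of a fixed prefix are sampled without replacement, so none of them begins with a fixed $a_j$ with probability at most
\[
(1-2^{-h_j})^{2^{d_j}}\le\exp(-2^{d_j-h_j})\le\exp(-t).
\]
There are at most $2^t$ pairs of a prefix and a string $a_j$. Since $2^t\exp(-t)<1$, a suitable $\psi_j$ exists.

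Given $a\in\prod_i\{0,1\}^{h_i}$, we can now choose $w_1,\dots,w_n$ in turn so that they form a word of $\Wc'$ and each $\psi_j(w_j)$ begins with $a_j$. Fix one such word for each $a$, and let $g_j(a)$ be the last $t_j-h_j$ bits of $\psi_j(w_j)$. Passing to a subset and permuting the alphabet of each coordinate both preserve the defining property of a storage code. Hence the words with coordinates $(a_j,g_j(a))$ form a storage code for $G$.

\end{document}
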